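# Sampling Lattice Shapes from Noisy Images: Polynomial Mixing under a Soft Topological Constraint, Exponential Traps under a Hard One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simply connected sets of pixels, or blobs, serve as models for objects of unknown shape. Their posterior is usually explored by flipping single pixels without changing the topology. We consider an $N\times N$ image of a scene with regular boundaries, observed in independent Poisson noise with fixed known intensities. We assume either an arbitrary nonzero contrast and a boundary penalty above the logarithm of the connective constant, or a high contrast and any nonnegative penalty. If changes of topology are allowed at a price of $A\ln N$ nats per region, with $A$ above an explicit constant, then with high probability the single-pixel Metropolis sampler mixes in polynomial time from every start. When the true scene is a blob, this gives a polynomial-time sampler for the blob posterior. If changes of topology are forbidden, every single-pixel sampler needs exponential time for certain simple polygonal objects.

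## 1. Introduction

A recognition system that knows only rigid targets will use them to explain whatever it sees. Lanterman (2005) proposed absorbing clutter with *blobs*, the simply connected subsets of the pixel lattice. He suggested charging a blob for the description length of its boundary, in the manner of Leclerc (1989). He sampled blobs by adding and deleting single pixels without changing the topology. Related ways of controlling topology appear in Storvik (1994), Han et al. (2003), and Chang and Fisher (2012).

It is easy to make the posterior stationary for such a chain. A user also needs to know whether the chain gets there. Lanterman's experiments contain a warning: a shrinking blob stays tied to a bright spot by a tentacle that it is not allowed to cut.

Most rigorous work on these chains concerns models without data. Sokal and Thomas (1988) showed that a class of contour dynamics on the infinite lattice has no spectral gap. Baryshnikov and Onaran (2024) study topology-preserving Glauber dynamics. Najt et al. (2019) and Frieze and Pegden (2022) construct special graphs on which flips of connected two-part partitions mix slowly. Positive results exist for the Ising model, including Gibbs (2000) for image restoration and Ganguly and Gheissari (2026) for a low-temperature box with plus boundary. That model is local and monotone, and a topological constraint is neither. We know of no earlier polynomial mixing bound for a sampler of the blob posterior given a noisy image.

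This paper has two goals. One is to give such a bound, valid at every fixed nonzero contrast under a suitable boundary penalty. The other is to show that no single-pixel sampler confined to blobs can achieve it for all regular objects.

### 1.1. A Simple Example of the Trouble with Topology

Picture a thick bracelet with a narrow opening at the top and a thin neck at the bottom. Consider the blob that bridges the opening with a thread and cuts the neck with a slit. It is wrong on only a few pixels. Yet the thread cannot be cut, since the blob would fall apart, and the slit cannot be closed, since that would make a hole. One of them must be dragged around the bracelet, at a cost proportional to its size.

Now permit a hole at a price of $A\ln N$ nats. The slit can close after a polynomial wait, the thread can then break, and the price is refunded. The difficulty is to prove that no other trap exists, however tangled the starting image and whatever the noise has done.

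### 1.2. Two Kinds of Constraint

The *hard* posterior lives on blobs and charges $\beta$ nats per boundary edge. The *soft* posterior lives on all binary images and charges a further $A\ln N$ nats per region. This too is a description length, since naming the starting point of a contour takes $2\ln N$ nats.

Let $\mu\le 3$ be the connective constant of the square lattice (Madras and Slade, 1993). For Poisson intensities $\lambda_0,\lambda_1>0$, our results cover:

- any $\lambda_0\ne\lambda_1$, with $\beta>\ln\mu$ (for instance $\beta=\ln5$) and $A>2$;
- any $\beta\ge0$, with $|\sqrt{\lambda_1}-\sqrt{\lambda_0}|\ge3$ and $A>4$.

The scene must be regular in the sense of Definition 3, and the conclusions hold with high probability over the noise.

Theorem 1 shows that the soft sampler mixes in polynomial time, for any number of objects and holes. Theorem 2 shows that if the truth is a blob, the two posteriors are nearly equal. Theorem 3 shows that a bracelet of size $n\ge(\ln N)^3$ anywhere on the object forces a mixing time of $e^{cn}$ on every hard single-pixel sampler. The exponent of our polynomial depends on the parameters, and we have not tried to make it small.

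## 2. Images, Blobs, and Regular Scenes

Pixels are closed unit squares indexed by $\mathbb Z^2$, and $P$ is an $N\times N$ square of pixels. Their sides and corners are called edges and vertices. Unless stated otherwise, distances are in the maximum norm and connectivity is along the four compass directions.

**DEFINITION 1.** An *image* is a set $X\subset P$ of black pixels. All other pixels of $\mathbb Z^2$ are white. A *region* is a connected component of either color. The *contour* $\partial X$ is the graph of edges separating black from white, and $|\partial X|$ is its number of edges. A *pinch* is a vertex of degree four in $\partial X$.

**DEFINITION 2.** The *rank* $r(X)$ is the cycle rank of $\partial X$. A *blob* is an image of rank one.

All degrees in $\partial X$ are two or four, so Euler's formula gives

$$r(X)=\#\{\text{components of }\partial X\}+\#\{\text{pinches}\}=\#\{\text{regions}\}-1. \tag{1}$$

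Thus a blob has one black and one white region. This is Lanterman's definition for a detector whose rim is known to be background.

Cycle rank changes by at most one when an edge is added or deleted, and it is superadditive over edge-disjoint unions. In particular, a flip changes $r$ by at most four, and $\partial X$ is an edge-disjoint union of at most $r(X)$ self-avoiding polygons.

**DEFINITION 3.** An image $S$ is a *$\kappa$-regular scene* if:

1. $\partial S$ has no pinches, and $S$ is at distance at least $(\ln N)^2$ from the complement of $P$.
2. Any two vertices of $\partial S$ at distance $\rho\le(\ln N)^2$ are joined by an arc of $\partial S$ of length at most $\kappa\rho$.
3. For every pixel $p$ and $1\le\rho\le\ln N$, at least $\rho^2/\kappa$ pixels within distance $\rho$ of $p$ have the color of $p$.

These conditions involve only polylogarithmic scales. The samplers know neither $S$ nor $\kappa$.

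## 3. The Likelihood Model

### 3.1. Model for the Data

Let $S$ be the true scene. The pixels of $X\triangle S$ are the *errors* of $X$. The likelihood is proportional to $\prod_{p\in X\triangle S}w_p$, where $w_p$ is the likelihood ratio of the wrong color to the true color at $p$. The soft posterior is

$$\pi(X)\ \propto\ e^{-\beta|\partial X|}\,N^{-Ar(X)}\prod_{p\in X\triangle S}w_p .$$

The hard posterior $\pi_{\rm h}$ is $\pi$ conditioned on $r=1$. It does not depend on $A$.

**Standing assumptions.** The $w_p$ are positive and independent, and for each real $t$ the moments $Ew_p^t$ are bounded uniformly in $p$ and $N$. The constants $\beta\ge0$, $A$, $\theta\in(0,1]$, and $I>0$ satisfy

$$Ew_p^\theta\le e^{-I},\qquad \theta\beta+I/4>\ln\mu,\qquad \theta A>2. \tag{2}$$

For Poisson data with $\lambda_0\ne\lambda_1$, we have $Ew_p=1$, so Jensen's inequality supplies an $I>0$ for every $\theta<1$. Taking $\theta$ near one gives the first case in Section 1.2. Taking $\theta=1/2$ and $I=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2/2$ gives the second. Gaussian noise can be treated in the same way.

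Positive constants $c,C$ may depend on these parameters, the moment bounds, and $\kappa$. The abbreviation *whp* means with probability tending to one over the data as $N\to\infty$, uniformly in $S$.

### 3.2. Two Properties of Typical Data

Fix $\varepsilon\in(0,I)$ with $b:=\theta\beta+(I-\varepsilon)/4>\ln\mu$. By the definition of $\mu$, the sum of $e^{-b|\gamma|}$ over self-avoiding paths from a given vertex is at most a constant $G$. We may take $G$ to bound the sum over polygons through that vertex as well. Summing over all sets $\mathcal C$ of polygons in $P$ gives

$$\sum_{\mathcal C}\prod_{\gamma\in\mathcal C}N^{-\theta A}e^{-b|\gamma|}\le\exp\{G(N+1)^2N^{-\theta A}\}=1+O(N^{2-\theta A}). \tag{3}$$

For $D\subset P$, put $u(D)=e^{-\beta|\partial D|}N^{-Ar(D)}\prod_{p\in D}w_p$.

**LEMMA 1.** *Fix $\eta>0$. Whp,*

*(a) $\sum_{p\in D}|\ln w_p|\le C_\eta|D|+\eta\ln N$ for every connected $D\subset P$;*

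*(b) $\sum_{D\neq\emptyset}e^{\varepsilon|D|}u(D)\le N^{-c}$.*

*Proof.* There are at most $N^216^s$ connected sets of size $s$. Markov's inequality for $\exp\{(3/\eta)\sum_D|\ln w_p|\}$ shows that each violates (a) with probability at most $N^{-3}32^{-s}$, if $C_\eta$ is large. This proves (a).

Since $|\partial D|\le4|D|$, we have $e^{\varepsilon|D|}Eu(D)^\theta\le e^{-b|\partial D|}N^{-\theta Ar(D)}$. By (3) and Markov's inequality, $\sum_{D\ne\emptyset}e^{\varepsilon|D|}u(D)^\theta\le N^{-c}$ whp. On this event every $u(D)$ is at most one, so $u(D)\le u(D)^\theta$. ∎

## 4. Background on Markov Chains

### 4.1. Algorithmic Context

The *soft sampler* stays put with probability $1/2$. Otherwise it picks a uniform pixel of $P$ and flips it with the Metropolis probability for $\pi$. By (1), a step needs only a count of regions. Lemma 1(a) shows that whp every flip has transition probability at least $N^{-C}$, and that $\ln(1/\min\pi)\le N^3$.

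Several of our ideas are borrowed. Enlarging a state space by a few defects, and encoding a path by a complementary configuration, come from Jerrum and Sinclair (1989). Sweeping a narrow region is the cutwidth argument of Berger et al. (2005). Blocks of logarithmic size are familiar from disordered spin systems (Cesi et al., 1997).

These tools do not apply directly. A cut of length $\ln N$ can create order $\ln N$ new regions, each costing a factor $N^{-A}$, and the product is superpolynomial. Section 5.1 reduces the number of new regions to a constant, in a way that can follow a moving cut one pixel at a time.

### 4.2. Mixing Times

For a reversible chain with kernel $p$ and stationary law $\pi$, let

$$\mathcal E(f)=\tfrac12\sum_{X,Y}\pi(X)p(X,Y)(f(X)-f(Y))^2 .$$

The spectral gap is the infimum of $\mathcal E(f)/\mathrm{Var}_\pi f$. The mixing time is the number of steps needed to come within total variation distance $1/4$ of stationarity from every start. We use two standard facts (Levin and Peres, 2017, Chapters 7 and 12).

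1. A lazy reversible chain is within distance $\alpha$ of $\pi$ after $\lceil\mathrm{gap}^{-1}\ln(1/(\alpha\min\pi))\rceil$ steps.
2. For any chain, let $\Omega_*$ be the set of states of $\Omega$ that can leave $\Omega$ in one step. If $\pi(\Omega)\le1/2$, the mixing time is at least $\pi(\Omega)/(4\pi(\Omega_*))$.

## 5. Two Kinds of Surgery

Both operations in this section are deterministic. Stitching works along long segments and leaves a bounded number of defects. Mending works in a square and lowers the rank exactly when we need it to.

### 5.1. Stitching

A *strip* $R$ is a $3\times\ell$ or $\ell\times3$ rectangle of pixels in $P$, regarded as a closed set. Give it rows $1,2,3$ and columns $1,\dots,\ell$. Call a pixel *eligible* if it lies in row $0$ or $4$ and in one of the columns $2,\dots,\ell-1$. Define $T_RZ$ from an image $Z$ as follows.

1. Paint rows 1 and 3 white. Paint row 2, the *spine*, black.
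2. Consider each 8-connected black component of the painted image that has an eligible pixel and does not contain the spine. Take its first eligible pixel, ordered by column and then row, and blacken the pixel between it and the spine. Call this a *stitch*.

For $\ell=0$, let $T_R$ be the identity. For a list $\Sigma$ of strips, let $T_\Sigma$ apply these maps in order. Let $r_\Sigma(Z)$ count the components of $\partial Z$ that touch no strip, together with the pinches that lie in no strip. By (1), $r_\Sigma(Z)\le r(Z)$.

**LEMMA 2.** *There is an absolute constant $C$ such that, for a list $\Sigma$ of $j$ strips:*

*(a) $r(T_\Sigma Z)\le r_\Sigma(Z)+Cj$;*

*(b) flipping one pixel of $Z$, or adding a last column to one strip, changes at most $C^j$ pixels of $T_\Sigma Z$.*

*Proof.* First take one strip $R$. Each stitch has black pixels above and below it, so pinches of $T_RZ$ in $R$ can lie only on the two short sides. There are at most eight.

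Let $R^+$ consist of rows $0$ to $4$ and columns $0$ to $\ell+1$. After stitching, every black 8-component meeting $R^+$ contains the spine or a pixel of $R^+$ in column $0,1,\ell$, or $\ell+1$. Hence there are boundedly many.

After step 1, every white region meeting $R^+$ contains row 1, row 3, or a pixel in an end column of $R^+$. Adding a stitch does not split a white region. A split would require a black 8-cycle passing vertically through the stitch, whereas the two components being joined were distinct. So boundedly many white regions meet $R^+$.

The common boundary of a black 8-component and a white 4-component is connected (Kong and Rosenfeld, 1989). Therefore boundedly many contour components touch $R$.

For a list, note that a contour component of $T_RZ$ that misses $R$ is also a contour component of $Z$. The same holds for pinches. Charge each component or pinch of the final image to the last strip it touches. Each strip receives a bounded charge, and (1) gives (a).

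For (b), either change alters at most three pixels of the painted image and the eligibility of at most two pixels. Only boundedly many black 8-components are affected, and the others keep their stitches. Now iterate along the list. ∎

### 5.2. Mending

**LEMMA 3.** *There is an absolute constant $R_0\ge20$ with the following property. Let $Q\subset P$ be a square of side at least $R_0$. Suppose $j\ge1$ components of $\partial X$ have an edge in $Q$, and $k$ pinches lie in its interior. Then some image $Y$ agrees with $X$ outside $Q$ and satisfies*

$$r(Y)\le r(X)-(j-1)-k.$$

*Proof.* Erase all contour edges in the closed square $Q$. The odd vertices of the remaining graph have degree one and lie on the boundary of $Q$. Call them *ends*. Decompose the graph into closed trails and trails between ends, and call the two ends of a trail *partners*. We extend the open trails through unused vertices of $Q$. We join only non-partners until one trail is left, and then close it.

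Work inward through the concentric rings of vertices of $Q$. On reaching a ring, all ends lie on it, and no other vertex on or inside it is in use, except possibly its corners. Perform these steps, with the convention that an end moving onto another end joins it.

1. Move each end at a corner to a ring neighbor that does not hold its partner.
2. Suppose both ring neighbors of a corner now hold ends. If they are partners, move one of them a step away from the corner. Otherwise move both inward, joining them at the corner of the next ring.
3. On each side, group the ends at distance at least three from the corners into consecutive triples. Join the middle end of each triple, along the ring, to a member that is not its partner.
4. Move every remaining end one step inward.

Steps 1 and 2 ensure that step 4 is possible without collisions. If there were $e$ ends, at most $e/3+24$ remain. After logarithmically many rings, at most 40 remain.

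Now replace step 3 by sliding one end per ring toward the midpoint of its side, stopping there or just short of another end. Treat the ends nearest the midpoints first. After 40 such rings all ends are near midpoints, and the corners fall out of use. On each further ring, join two cyclically consecutive non-partners and move the others inward. Such a pair exists whenever there are at least four ends. Finally join the last two. If $R_0$ is large, there is room for all these rings.

The new graph is even, so it is the contour of an image $Y$, and $Y$ agrees with $X$ outside $Q$. It has no pinch in $Q$. All remnants of the $j$ old components that had ends now form one component. A remnant without ends must have met the erased edges at a corner of $Q$, and that corner was a pinch which has now disappeared. The bound follows from (1). ∎

## 6. Local Estimates

From here on we work on the event of Lemma 1.

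### 6.1. Sweeping a Narrow Region

Order the pixels of a set $U\subset P$, and let $U_t$ be the first $t$ of them. Let $\mathcal A$ be a family of images that agree outside $U$. Let $\mathcal A^+$ be the family of all images with these outside values, and let $\mathcal E_{\mathcal A^+}$ be the part of $\mathcal E$ coming from flips within $\mathcal A^+$.

**LEMMA 4.** *Suppose that for each $0<t<|U|$ there is a list $\Sigma_t$ of at most $j$ strips in $U$, each of length at most $j\ln N$, with this property: at every vertex of $\partial U_t$ outside the strips, the four surrounding pixels have a single color, the same in all members of $\mathcal A$. Then, with $C$ depending also on $j$,*

$$\sum_{X,X'\in\mathcal A}\pi(X)\pi(X')(f(X)-f(X'))^2\le N^C\,\pi(\mathcal A^+)\,\mathcal E_{\mathcal A^+}(f).$$

*Proof.* Take $\Sigma_0$ and $\Sigma_{|U|}$ empty. Given $X,X'\in\mathcal A$, let $Z_t$ equal $X'$ on $U_t$ and $X$ elsewhere. Define $Z'_t$ with the roles reversed.

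The pairs $(Z_t,Z_t')$ and $(X,X')$ have the same product of likelihoods. For $0<t<|U|$, none of their four contours touches $\partial U_t$ outside the strips. Their total contour lengths therefore differ by $O(\ln N)$. Moreover, a component that misses the strips lies wholly inside or wholly outside $U_t$, so

$$r_{\Sigma_t}(Z_t)+r_{\Sigma_t}(Z_t')=r_{\Sigma_t}(X)+r_{\Sigma_t}(X')\le r(X)+r(X'). \tag{4}$$

These comparisons are trivial for $t=0$ and $t=|U|$.

We build a path from $X$ to $X'$ through the images $T_{\Sigma_t}Z_t$. Stage $t$ has three parts:

1. Append the strips of $\Sigma_{t+1}$ to the list, growing each from length zero.
2. Replace $Z_t$ by $Z_{t+1}$.
3. Shrink the strips of $\Sigma_t$ to length zero.

By Lemma 2(b), each elementary operation changes boundedly many pixels of the stitched image. Flip these one at a time. The path stays in $\mathcal A^+$ and has length at most $N^3$.

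Let $Y$ be an image met in stage $t$. One of the two lists is complete throughout that operation. Hence Lemma 2(a) gives $r(Y)\le r_{\Sigma_s}(Z_s)+C$ for some $s\in\{t,t+1\}$. Put $Y'=T_{\Sigma_s}Z'_s\in\mathcal A^+$. By (4),

$$r(Y)+r(Y')\le r(X)+r(X')+C.$$

The pair $(Y,Y')$ differs from $(Z_s,Z'_s)$ only on the strips of the two lists and one further pixel. These form boundedly many connected sets of total size $O(\ln N)$, determined by $t$. Lemma 1(a) now gives

$$\pi(X)\pi(X')\le N^C\pi(Y)\pi(Y').$$

Also, $(t,s,Y,Y')$ determines $(X,X')$ up to $N^C$ possibilities. The paths through a given $Y$ therefore have total weight at most $N^C\pi(Y)\pi(\mathcal A^+)$. To finish, apply the Cauchy–Schwarz inequality along each path and recall that each flip has probability at least $N^{-C}$. ∎

### 6.2. Errors Are Unlikely under Every Boundary Condition

Fix an integer $h=h(N)\ge\ln N$. A rectangle $Q\subset P$ is *admissible* if its sides lie in $[h,6h]$ and it meets at most one component of $\partial S$, in at most $20\kappa h$ edges. Let $\pi_Q(F)$ be the largest conditional probability of $F$ given the pixels outside $Q$.

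A nonempty set $D$ of errors of $X$ is *$m$-attached* if all but at most $m$ edges of $\partial D$ belong to $\partial X$. For a constant $M$, define three events:

- $F^1_Q$: there are more than $Mh$ errors in $Q$.
- $F^2_Q$: some $M$-attached set $D\subset Q$ has $|D|\ge h$.
- $F^3_Q$: some set $D\subset Q$ is $0$-attached.

**LEMMA 5.** *There is a constant $M$, independent of $h$, such that whp every admissible $Q$ satisfies*

$$\pi_Q(F_Q^1)\le e^{-4h},\qquad \pi_Q(F^2_Q)\le(e^\beta N^A)^{2M}e^{-\varepsilon h},\qquad \pi_Q(F^3_Q)\le\sum_{\emptyset\ne D\subset Q}u(D).$$

*Proof.* Fix the pixels outside $Q$. Let $r_{\rm out}$ count the contour components and pinches that miss the closed rectangle $Q$. This number depends only on the fixed pixels.

For a pattern $x$ on $Q$, let $e(x)$ be its number of errors. Let $\Gamma(x)$ be the graph of contour edges separating two pixels of $Q$, and let $\rho(x)$ be its cycle rank. All odd vertices of $\Gamma(x)$ are leaves on the boundary of $Q$. Thus $\rho(x)$ is at most the number of its pinches plus the number of its leafless components. By (1), the completed image $X$ has $r(X)\ge r_{\rm out}+\rho(x)$.

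As a competitor, fill $Q$ with the true scene and stitch along the four strips that line $Q$ from inside. The result $Y$ has the same outside pixels. It has $r(Y)\le r_{\rm out}+C$ and at most $Ch$ contour edges in $Q$, and its errors in $Q$ lie in the strips. Lemma 1(a) gives

$$\frac{\pi(X)}{\pi(Y)}\le e^{Ch}v(x),\qquad v(x):=e^{-\beta|\Gamma(x)|}N^{-A\rho(x)}\prod_{\text{errors }p\text{ of }x}w_p . \tag{5}$$

The right side does not involve the outside pixels.

Since $|\Gamma(x)|\le4e(x)+20\kappa h$,

$$Ev(x)^\theta\le e^{Ch-\varepsilon e(x)}\,e^{-b|\Gamma(x)|}N^{-\theta A\rho(x)}.$$

The graph $\Gamma(x)$ determines $x$ up to exchanging colors. It splits into at most $\rho(x)$ polygons and some self-avoiding paths starting at distinct boundary vertices. There are at most $24h$ boundary vertices, so (3) yields

$$E\Big(\sum_{e(x)>Mh}v(x)\Big)^\theta\le\sum_{e(x)>Mh}Ev(x)^\theta\le C(1+G)^{24h}e^{Ch-\varepsilon Mh}.$$

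Take $M$ large. Markov's inequality, a union bound over at most $N^4$ rectangles, and (5) prove the first assertion.

Now let $D$ be $m$-attached in $X$. The contour of $X\triangle D$ is $\partial X\triangle\partial D$, so correcting $D$ shortens the contour by at least $|\partial D|-2m$. The graph $\partial X$ is the edge-disjoint union of $\partial X\setminus\partial D$ and $\partial X\cap\partial D$. These lack at most $m$ edges of $\partial(X\triangle D)$ and of $\partial D$, respectively. Superadditivity gives $r(X)\ge r(X\triangle D)+r(D)-2m$. Therefore

$$\pi(X)\le(e^\beta N^A)^{2m}\,u(D)\,\pi(X\triangle D). \tag{6}$$

For fixed $D\subset Q$, the map $X\mapsto X\triangle D$ is injective and preserves the outside pixels. Summing (6) and using Lemma 1(b) proves the other two assertions. ∎

Call a pixel *$h$-deep* if the square of radius $2h$ about it has only one color in $S$.

**LEMMA 6.** *Suppose $X$ has an $h$-deep error $p$, and $Q$ contains every pixel of $P$ within distance $2h$ of $p$. Then $X\in F^1_Q\cup F^2_Q\cup F^3_Q$. If a path of errors leads from $p$ to distance $h$, then $X\in F^1_Q\cup F^2_Q$.*

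*Proof.* Suppose $X\notin F_Q^1$. For some $t$ with $h<t\le2h$, at most $M$ errors lie at distance exactly $t$ from $p$. Let $D$ be the component of $p$ among the errors at distance less than $t$.

Every edge of $\partial D$ outside $\partial X$ leads to one of those $M$ errors, and each of them has at most one neighbor nearer to $p$ than $t$. So $D$ is $M$-attached. If $D$ reaches distance $h$, then $|D|\ge h$. Otherwise $D$ is $0$-attached. ∎

## 7. Sampling the Posterior

### 7.1. The Soft Constraint

**THEOREM 1.** *Under the standing assumptions, there is a constant $C$ such that for every $\kappa$-regular scene $S$, whp the soft sampler has spectral gap at least $N^{-C}$ and mixing time at most $N^C$.*

*Proof.* Use the scale $h=H:=\lceil K\ln N\rceil$. Cut $P$ by horizontal and vertical lines into *tiles* with sides in $[H,2H]$. Each tile defines a *block* $Q$, consisting of the pixels of $P$ within distance $2H$ of it. By regularity, blocks are admissible for large $N$. Each pixel lies in boundedly many blocks.

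Put $F_Q=F^1_Q\cup F_Q^2\cup F^3_Q$. Since $M$ does not depend on $K$, Lemmas 1(b) and 5 let us fix $K$ so that

$$\sum_Q\pi_Q(F_Q)\le N^{-c}. \tag{7}$$

Let $\mathcal G$ be the set of images with no $H$-deep error. By Lemma 6, the events $F_Q$ cover its complement. In particular $\pi(\mathcal G)\ge1-N^{-c}$.

*Sweeping a block.* Order $Q$ row by row. Four strips lining its sides and one strip containing the current row cover $\partial U_t$. Apply Lemma 4 to each assignment of the outside pixels, with $\mathcal A=\mathcal A^+$, and sum. Writing $E_Q$ and $\mathrm{Var}_Q$ for the conditional mean and variance given the outside, we obtain

$$\pi(\mathrm{Var}_Qf)\le N^C\mathcal E(f). \tag{8}$$

*Sweeping the true boundary.* Let $U$ be the union of the tiles within distance $3H$ of $\partial S$. All members of $\mathcal G$ agree with $S$ outside $U$. At each vertex of $\partial U$, the four surrounding pixels are $H$-deep and have the same true color.

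Assign to each tile of $U$ a vertex of $\partial S$ within distance $3H$. Order the tiles first by the polygon containing this vertex, and then by its position along the polygon from a base point. Order each tile row by row.

Adjacent tiles have assigned vertices within distance $10H$. These lie on the same polygon and are joined by an arc of length at most $10\kappa H$. If the two tiles lie on opposite sides of the current tile in the order, that arc contains the current tile's vertex or the base point. Hence only boundedly many tiles touch the interface between swept and unswept pixels of $U$. Strips lining these tiles, together with one containing the current row, satisfy the hypothesis of Lemma 4 for $\mathcal A=\mathcal G$. With $g=f-\pi(f\mid\mathcal G)$, it follows that

$$\pi(g^2\mathbf 1_{\mathcal G})\le N^C\mathcal E(f). \tag{9}$$

*Combining the sweeps.* For each block, write $g=(g-E_Qg)+E_Qg$. Since $E_Qg$ depends only on the outside pixels,

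$$\pi(g^2\mathbf 1_{F_Q})\le2\pi(\mathrm{Var}_Qf)+2\pi_Q(F_Q)\,\pi(g^2).$$

Sum over blocks and use (7)–(9):

$$\pi(g^2)\le N^C\mathcal E(f)+2N^{-c}\pi(g^2).$$

For large $N$ the last term can be absorbed on the left. Since $\mathrm{Var}_\pi f\le\pi(g^2)$, the gap is at least $N^{-C}$. Section 4 then gives the mixing time. ∎

### 7.2. Returning to Blobs

**THEOREM 2.** *Under the standing assumptions, let $S$ be a $\kappa$-regular blob. Whp, $\pi(r=1)\ge1-N^{-c}$. Consequently, for $0<\alpha\le1/2$, the soft sampler produces a blob with law within total variation distance $\alpha$ of $\pi_{\rm h}$ in an expected $N^C\ln(1/\alpha)$ steps, from any start.*

*Proof.* By (6), (7), and Lemma 1(b), we may discard a set of $\pi$-measure $O(N^{-c})$ and assume that $X$ lies in no $F_Q$ and has no $0$-attached set. Then its contour stays near $\partial S$, far from the rim of $P$, and every region of $X$ contains a correct pixel.

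Put $d=\lceil\sqrt{\kappa MH}\rceil+1=O(\sqrt{\ln N})$. Each block has at most $MH$ errors. By condition 3 of Definition 3, every pixel therefore has a correct pixel of its own true color within distance $d$. In particular $X$ is nonempty.

Suppose $r(X)\ge2$. We claim that its rank can be lowered by changing pixels in a connected set of size $O(d)$. If $X$ has a pinch, Lemma 3 does this.

Otherwise $\partial X$ consists of disjoint polygons. Two regions have the same color, and each contains a correct pixel. Join these pixels by a path of that true color, which exists because $S$ is a blob. Following the nearby correct pixels along the path, we find two distinct regions of that color within distance $2d+1$. Each polygon borders only one region of each color, so two distinct polygons come within distance $O(d)$.

Choose vertices $y,y'$ on distinct polygons at minimal $\ell^1$ distance $\rho=O(d)$. If $\rho\le10R_0$, apply Lemma 3 to a bounded square containing both in its interior.

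If $\rho>10R_0$, take an L-shaped shortest lattice path from $y$ to $y'$. By minimality, its vertices at $\ell^1$ distance at least five from both endpoints are at $\ell^1$ distance at least five from all of $\partial X$. Flip the pixels having these vertices as lower left corners. This adds one disjoint polygon and raises the rank by one. Now apply Lemma 3 in squares of side $R_0$ about $y$ and about $y'$. Each application meets two distinct components and lowers the rank. This proves the claim.

There are at most $N^2e^{Cd}$ possible sets of changed pixels. By Lemma 1(a), the resulting image $Y$ satisfies $\pi(X)\le N^{\eta-A}e^{C'_\eta d}\pi(Y)$. The images under consideration thus have total probability at most $N^{2+\eta-A+o(1)}$. Choose $\eta<A-2$.

For the last assertion, run the sampler long enough to come within $\alpha/4$ of $\pi$ from any start. Repeat such runs until one ends at a blob. ∎

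### 7.3. The Hard Constraint

We now make the bracelet of Section 1.1 precise.

**DEFINITION 4.** Put $m=\lfloor\delta n\rfloor$. A scene has an *$(n,\delta)$-clasp* if, after a translation, its black pixels in the square $\|(x,y)\|\le4n$ are exactly

$$\{2n<\|(x,y)\|\le4n\}\ \setminus\ \{|x|\le m,\ \text{and}\ y>0\ \text{or}\ y<-2n-m\}.$$

The scene is unrestricted outside this square. For fixed small $\delta$ and large $N$, the displayed set itself, centered in $P$ with $n=\lfloor N/10\rfloor$, is a regular blob.

**THEOREM 3.** *Under the standing assumptions, there are $\delta,c>0$ with the following property. Let $S$ be a $\kappa$-regular blob with an $(n,\delta)$-clasp, where $n\ge(\ln N)^3$. Whp, every discrete-time chain on blobs that preserves $\pi_{\rm h}$ and changes at most one pixel per step has mixing time at least $e^{cn}$.*

*Proof.* Mark the pixels $a=(-3n,0)$, $a'=(3n,0)$, and $z=(0,0)$. Suppose a blob $B$ contains $a,a'$ but not $z$. Since $B$ has no holes, the change of argument about $z$ along a black path from $a$ to $a'$ does not depend on the path. Let $\Omega$ be the set of such blobs for which this change is a clockwise half turn.

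A blob in $\mathcal G$ contains a path of $H$-deep pixels from $a$ through the neck to $a'$, which turns counterclockwise. By Theorem 2 and (7), $\pi_{\rm h}(\mathcal G)\ge1/2$. Hence $\pi_{\rm h}(\Omega)\le1/2$.

*The exits from $\Omega$ are unlikely.* If two blobs differ in one unmarked pixel, a black path in the smaller lies in both. So a step can leave $\Omega$ only by flipping a marked pixel. That pixel must have a neighbor $p$ of the opposite color.

Take $h=\lfloor n/3\rfloor$. Then $p$ is an $h$-deep error. Both colors of the blob are connected, so a path of errors leads from $p$ to distance $h$. Apply Lemmas 5 and 6 to the square of radius $2h$ about each of the twelve possible pixels $p$. Since $\pi_{\rm h}\le2\pi$, we get

$$\pi_{\rm h}(\Omega_*)\le e^{-c_1n}, \tag{10}$$

with $c_1>0$ independent of $\delta$.

*The set $\Omega$ is much more likely.* Let $B\in\mathcal G$ be a blob. We first make it agree with $S$ near four points: the two sides of the neck at $x=0$, and the two walls of the opening at $y=3n$.

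About each point take a rectangle extending $3H$ across $\partial S$ and $20H$ along it, in both directions. The contour of $B$ stays within $2H+1$ of $\partial S$. Erasing its edges in the rectangle leaves an odd number of ends, at most $4H+3$, on each short side, and no other ends.

Advance the ends from one short side one line at a time. On each line, join two consecutive non-partners, until only one end remains. Do the same from the other side. Lead the last two ends to $\partial S$ and join them along it. The result is a blob that agrees with $S$ in the middle half of the rectangle.

After treating all four points, blacken the row $y=3n$ across the opening. This makes exactly one hole. There is now a black loop through the neck and the new bridge, and it separates the two sides of the neck. Whiten the column $x=0$ across the neck. This joins the hole to the exterior without disconnecting the black set. We obtain a blob in which $a$ is joined to $a'$ over the bridge, so it lies in $\Omega$.

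All changes occur in six fixed connected sets of total size $O(m+H^2)$. Counting preimages and using Lemma 1(a) gives

$$\pi_{\rm h}(\Omega)\ge e^{-C(\delta n+H^2)}, \tag{11}$$

with $C$ independent of $\delta$. Since $H^2=o(n)$, a small enough $\delta$ makes the ratio of (11) to (10) at least $e^{c_1n/2}$. The second fact in Section 4.2 completes the proof. ∎

**Remark.** Theorem 3 applies to both of Lanterman's Metropolis–Hastings samplers, run with fixed intensities. His continuous-time conditional-Gibbs sampler meets the same obstacle. Its jump chain is reversible for

$$\nu(B)\propto\pi_{\rm h}(B)\sum_{B'\sim B}\pi_{\rm h}(B'),$$

where the sum is over blobs one flip away. By Lemma 1(a), $\nu$ is within a factor $N^C$ of the normalized square of $\pi_{\rm h}$. Squaring replaces $(w_p,\beta,\theta,A)$ by $(w_p^2,2\beta,\theta/2,2A)$, which preserves (2). Thus (10) and (11) hold for $\nu$ with new constants, and $\nu(\Omega^c)\ge N^{-C}$. For small enough $\delta$, the test function $\mathbf 1_\Omega$ shows that the jump chain has spectral gap at most $e^{-cn}$.

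## 8. Conclusions

For regular scenes and noise satisfying the standing assumptions, we have established two things.

1. A logarithmic charge per region lets single-pixel moves reach equilibrium in polynomial time from every start. This holds at every fixed nonzero Poisson contrast when $\beta>\ln\mu$. It includes scenes with many blobs, which Lanterman left for future work. For a single blob, it samples the original hard posterior.
2. Forbidding the same moves can make the mixing time exponential, although the two stationary distributions differ by only $N^{-c}$ in total variation.

We have not determined the best polynomial exponent, nor treated intensities that are re-estimated as the chain runs. Theorem 3 concerns worst-case starts on objects with a clasp. Whether the hard sampler is fast for convex objects, or when started from an enclosing rectangle, is not settled here.
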